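# Instance-Optimal Opinion Formation with Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Friedkin–Johnsen opinion formation game when each agent hears one random neighbor per round, and knows neither who that neighbor is nor how likely the meeting was. Fotakis, Kandiros, Kontonis and Skoulakis showed that Follow the Leader has logarithmic regret in this game and approaches the equilibrium $x^*$ at rate $\widetilde O(t^{-\min(1/2,\rho)})$, where $\rho$ is the least self-confidence of an agent. Their lower bound is $t^{-1-c}$.

We determine the optimal rate network by network, including its leading constant. We give an update rule with logarithmic regret for which $\sqrt t\,\mathbf E\|x(t)-x^*\|_\infty$ converges, on every instance $I$, to an explicit constant $\gamma(I)$. On every graph and for almost all weights, this constant cannot be improved even by an observer who records all meetings. It is $O(\sqrt{\log n})$ on acyclic networks and on large expanders, however small $\rho$ is.

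The exceptional weights include the most familiar ones. A second rule, with the same information and the same regret, almost surely converges exponentially fast on every network with rational weights, and so on every unweighted network.

## 1 Introduction

Models of opinion formation describe how people reconcile their own beliefs with the views of their acquaintances. In the model of Friedkin and Johnsen [FJ90] (FJ model), each of $n$ agents has an internal opinion $s_i\in[0,1]$ and a self-confidence $\alpha_i$. A stochastic matrix $P$ measures influence. Repeated averaging leads the expressed opinions to the solution of
$$x_i^*=\alpha_is_i+(1-\alpha_i)\sum_jp_{ij}x_j^*. \tag{1}$$
Bindel, Kleinberg and Oren [BKO11] studied $x^*$ as the Nash equilibrium of a game with quadratic disagreement costs.

### 1.1 Motivation and our setting

One step of the FJ model consults every neighbor. Fotakis, Kandiros, Kontonis and Skoulakis [FKKS] proposed the following game, which needs far less communication.

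**Definition 1.** At round $t\ge0$, each agent $i$ expresses $x_i(t)\in[0,1]$. She then meets a neighbor $W_i^t$, drawn independently with $\mathbf P[W_i^t=j]=p_{ij}$. She observes only the number $x_{W_i^t}(t)$ and pays
$$(1-\alpha_i)\big(x_i(t)-x_{W_i^t}(t)\big)^2+\alpha_i\big(x_i(t)-s_i\big)^2.$$
An update rule is *opinion dependent* if $x_i(t)$ is a function of $s_i$, $\alpha_i$ and the numbers that $i$ has observed.

The main theorem of [FKKS] concerns Follow the Leader (FTL), which best responds to the average of all past observations. With $\rho=\min_i\alpha_i$, it gives
$$\mathbf E\|x(t)-x^*\|_\infty=O\Big(\sqrt{\log n}\,\frac{(\log t)^{3/2}}{t^{\min(1/2,\rho)}}\Big). \tag{2}$$
The same paper shows that FTL has regret $O(\log t)$, and that no opinion dependent rule has error $o(t^{-1-c})$ on all instances, for any $c>0$.

In (2), a single impressionable agent sets the exponent for everyone. Neither bound says what the best rate is on a given network.

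*Question 1.* Can no-regret agents who hear only anonymous opinions approach $x^*$ as accurately as an observer who records every meeting?

*Question 2.* Is slow convergence unavoidable on the networks one usually considers, such as unweighted graphs?

### 1.2 Contribution

We answer Question 1 positively with a rule that we call *Follow the Refreshed Leader* (FRL). It takes the frequencies of opinions from the whole history and their positions from the recent past. In Section 3 we replace (2) by $(\gamma(I)+o(1))/\sqrt t$ and prove a central limit theorem for the expressed opinions. The result also covers $\rho=0$, where (2) says nothing. In Section 4 we show that the regret stays logarithmic against arbitrary neighbors. In Section 5 we show that $\gamma(I)$ is optimal for almost all weights.

In Section 6 we answer Question 2 negatively. The exponentially convergent rule of [FKKS] needs the weights and the identities of the neighbors, and has no regret guarantee. For rational weights we obtain almost sure exponential convergence with neither piece of information and with logarithmic regret.

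Our results describe a given network as $t$ grows. The remainder in Theorem 1 is polynomial in the parameters of the instance, but its degree is large, so (2) can be the better bound in early rounds. The constant in our regret bound is also larger than that of FTL.

### 1.3 Related Work

Equation (1) is a policy evaluation equation. For a common discount factor, Khamaru, Pananjady, Ruan, Wainwright and Jordan [KPR+21, Proposition 1] identified the constant $\gamma(I)$ as the local asymptotic minimax risk of a centralized estimator. They attained it by Polyak–Ruppert averaging [PJ92], which computes with one sequence and reports another. In the gossip model of Frasca et al. [FRTI13], likewise, the expressed opinions oscillate and only their time averages converge.

In Definition 1, one number must serve as the agent's estimate, her message and her action. Remark 1 shows that no fixed averaging scheme then achieves the expansion in Theorem 1. For strongly monotone games, Jordan, Lin and Zhou [JLZ23] obtain regret and last-iterate rates that are optimal up to logarithmic factors, without knowledge of the game's parameters.

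Several of our tools are borrowed:

- The regret calculations for averaging and exponential weights are standard [HAK07, CL06], as is reverting to a safe algorithm when a regret test fails [DDK11].
- The refreshed forecast is in the spirit of post-stratification in survey sampling, here with unlabeled and moving strata.
- Our bound on $\gamma(I)$ uses the total variance argument of [AMK13].
- Section 5 is a version of Le Cam's theorem that superefficiency is confined to a null set [LeC53].
- Section 6 combines the exact identification of rational parameters, as in Cover [Cov73], with the asynchronous iteration of [BT97, FKKS].

## 2 Our Results and Techniques

**Definition 2.** An instance is a triple $I=(P,s,\alpha)$ with $P$ row-stochastic and $s,\alpha\in[0,1]^n$. The neighbors of $i$ are the agents $j$ with $p_{ij}>0$. We assume only that every agent has a directed path, possibly empty, to an agent with $\alpha_j>0$. An isolated agent is represented by $\alpha_i=p_{ii}=1$.

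We write $\|\cdot\|$ for the maximum norm and $d$ for the largest number of neighbors. Set
$$\Lambda=\operatorname{diag}(1-\alpha_i),\quad Q=\Lambda P,\quad M=\sum_{k\ge0}Q^k,\quad h=M\mathbf 1,\quad H=\max_ih_i,\quad G=\max_iM_{ii}.$$
Consider the random walk that stops at $j$ with probability $\alpha_j$ and otherwise moves according to $P$. Started at $i$, it visits $j$ an expected $M_{ij}$ times. Hence
$$M_{ij}\le M_{jj},\qquad 1\le G\le H\le1/\rho,\qquad Qh=h-\mathbf 1.$$

Let $\mu=Px^*$. The sampling noise and its effect on the equilibrium are
$$\xi_i(t)=x^*_{W_i^t}-\mu_i,\qquad \bar\xi(t)=\frac1t\sum_{\tau<t}\xi(\tau),\qquad z(t)=M\Lambda\bar\xi(t),$$
with $\bar\xi(0)=0$. Let $\sigma_i^2$ be the variance of $\xi_i(t)$, and define
$$\Sigma=M\Lambda\operatorname{diag}(\sigma_i^2)\Lambda M^\top,\qquad Z\sim\mathcal N(0,\Sigma),\qquad \gamma(I)=\mathbf E\|Z\|.$$

We describe the rule for one agent, with parameters $s,\alpha$ and observations $b_0,b_1,\dots$. For a sequence or a constant $v$, let $L_t(v)=\sum_{\tau<t}(v_\tau-b_\tau)^2$. The *window* of round $t$ consists of the previous $m_t=\lceil t^{3/4}\rceil$ rounds. The *epochs* are the intervals $[S,S^2)$ with $S\in\{2,4,16,256,\dots\}$. Fix any constant $\kappa\ge1$, for example $\kappa=1$.

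**Algorithm 1** (Follow the Refreshed Leader). At round $t$:

1. Compute two averages, starting from $\ell_0=y_0=1/2$:
$$\ell_t=\frac1t\sum_{\tau<t}b_\tau,\qquad y_t=y_{t-1}+t^{-9/10}(b_{t-1}-y_{t-1}).$$
2. Compute the *safe forecast*
$$u_t=\frac{e^{-L_t(\ell)/2}\,\ell_t+e^{-L_t(y)/2}\,y_t}{e^{-L_t(\ell)/2}+e^{-L_t(y)/2}}.$$
If $t\le1$, set $f_t=u_t$ and go to step 5.
3. Let $F_t(v)$ and $R_t(v)$ be the fractions of observations larger than $v$ in the whole history and in the window, respectively. Compute the *refreshed forecast*
$$g_t=\int_0^1\operatorname{median}\big\{R_t(v)-t^{-1/3},\ F_t(v),\ R_t(v)+t^{-1/3}\big\}\,dv.$$
4. Let $S$ be the start of the current epoch. The agent is *trusting* if
$$\sum_{\tau=S}^{t-1}\big[(f_\tau-b_\tau)^2-(u_\tau-b_\tau)^2\big]\le60\kappa\ln S. \tag{3}$$
Set $f_t=g_t$ if she is trusting, and $f_t=u_t$ otherwise.
5. Express $\alpha s+(1-\alpha)f_t$.

The median lies between $F_t(v)$ and $R_t(v)$, so all forecasts lie in $[0,1]$. The rule is deterministic and opinion dependent.

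**Theorem 1.** *Let all agents of an instance $I$ follow Algorithm 1, and let $N=2dH\ln(3n)$. There is a universal constant $C$ such that, for all $t\ge1$,*
$$\mathbf E\|x(t)-x^*-z(t)\|\le N^Ct^{-3/5}+8nHt^{-\kappa}. \tag{4}$$
*Consequently $\sqrt t\,(x(t)-x^*)$ converges in distribution to $\mathcal N(0,\Sigma)$, and*
$$\lim_{t\to\infty}\sqrt t\;\mathbf E\|x(t)-x^*\|=\gamma(I)\le\sqrt{\tfrac12G\ln(2n)}.$$

Thus what slows the dynamics is the return of an agent's own opinion to her. If the graph of $Q$ is acyclic, then $G=1$. If $P$ is symmetric with second largest eigenvalue at most $\lambda\in[0,1)$, an expansion in eigenvectors gives
$$G\le\max_j\sum_{k\ge0}(1-\rho)^k(P^k)_{jj}\le\frac1{n\rho}+\frac1{1-\lambda}.$$
So $\gamma(I)=O(\sqrt{\log n})$ on expanders with $n\ge1/\rho$.

The rule also protects an agent whose neighbors behave arbitrarily.

**Theorem 2.** *For every sequence $b_t\in[0,1]$ and every $T\ge1$, the cost of Algorithm 1 over the first $T$ rounds exceeds that of the best fixed opinion by at most $125\kappa\ln T+3$. This remains true if $g_t$ is replaced by any other forecast in $[0,1]$.*

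For the lower bound, fix $s$, $\alpha$ and the neighbor sets. The matrices with this support form a product $\mathcal P$ of open simplices, which we equip with Lebesgue measure.

**Theorem 3.** *Let $\hat x(t)$ be any measurable function of all meetings before round $t$ and of an independent random seed. For almost every $P\in\mathcal P$ and every integer $K\ge1$,*
$$\limsup_{t\to\infty}\mathbf E\min\{K,\sqrt t\,\|\hat x(t)-x^*\|\}\ge\mathbf E\min\{K,\|Z\|\}. \tag{5}$$
*In particular, $\limsup_t\sqrt t\,\mathbf E\|\hat x(t)-x^*\|\ge\gamma(I)$ for almost every $P$.*

Note that $\gamma(I)>0$ as soon as some agent with $\alpha_i<1$ has two neighbors with different equilibrium opinions. Our last theorem shows that (5) can nevertheless fail at all such rational matrices at once.

**Theorem 4.** *There is an opinion dependent rule with the regret bound of Theorem 2 such that, on every instance with $\rho>0$ and rational $P$, almost surely*
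$$\limsup_{t\to\infty}\frac1t\ln\|x(t)-x^*\|\le-\frac{\rho\,p_{\min}}{2+2\ln n},$$
*where $p_{\min}$ is the smallest positive entry of $P$.*

## 3 The Convergence Rate of FRL Dynamics

In this section we prove Theorem 1. We write $e(t)=x(t)-x^*$ and $r(t)=e(t)-z(t)$, and denote the forecasts of agent $i$ by $f_i(t)$, $g_i(t)$ and so on. By (1) and the definition of $z$,
$$e_i(t)=(1-\alpha_i)\big(f_i(t)-\mu_i\big),\qquad z_i(t)=(1-\alpha_i)\big(\bar\xi_i(t)+(Pz(t))_i\big). \tag{6}$$

We begin with the idea. Suppose that an agent could replace each old observation by the present opinion of the same neighbor. To first order, her average would be $\mu_i+\bar\xi_i(t)+(Pe(t))_i$, and (6) would give $e(t)=z(t)$.

The refreshed forecast imitates this without knowing who said what. The steps of $F_t$ have accurate heights but outdated positions, while those of $R_t$ have current positions but noisy heights. The median equals $F_t$ away from the steps and stays close to $R_t$ near them. The following deterministic lemma makes this precise.

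**Lemma 1.** *Suppose that $t-m_t\ge t^{2/3}$. Let $a_0,\dots,a_{t-1}\in[0,1]$ take at most $d$ values, and define $F^a_t,R^a_t$ from them as in step 3. If $\sup_v|F^a_t(v)-R^a_t(v)|\le t^{-1/3}$ and $|b_\tau-a_\tau|\le B(\tau+1)^{-2/5}$ for all $\tau<t$, then*
$$\Big|g_t-\frac1t\sum_{\tau<t}a_\tau-\frac1{m_t}\sum_{\tau=t-m_t}^{t-1}(b_\tau-a_\tau)\Big|\le6dB\,t^{-3/5}.$$

*Proof.* Let $\chi$ be the projection onto $[-t^{-1/3},t^{-1/3}]$. Then
$$g_t=\int R_t+\int\chi(F_t-R_t),\qquad \frac1t\sum_{\tau<t}a_\tau=\int R^a_t+\int\chi(F^a_t-R^a_t).$$
The integrals of $R_t$ and $R_t^a$ are the window averages of $b$ and $a$. It therefore suffices to bound the integral of $\Delta=|\chi(F_t-R_t)-\chi(F^a_t-R^a_t)|$.

Let $J$ be the set of points within $Bt^{-4/15}$ of one of the values of $a$. Since $\Delta\le2t^{-1/3}$, the set $J$ contributes at most $4dBt^{-3/5}$.

Let $k=\lfloor t^{2/3}\rfloor$. For $\tau\ge k$ we have $|b_\tau-a_\tau|\le Bt^{-4/15}$, so $a_\tau$ and $b_\tau$ lie on the same side of every $v\notin J$. For such $v$ we get $R_t(v)=R_t^a(v)$ and
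$$\Delta(v)\le|F_t(v)-F^a_t(v)|\le\frac1t\sum_{\tau<k}\big|\mathbf 1[b_\tau>v]-\mathbf 1[a_\tau>v]\big|.$$
The right side integrates to $\frac1t\sum_{\tau<k}|b_\tau-a_\tau|\le\frac53Bk^{3/5}/t\le2Bt^{-3/5}$. ∎

To apply Lemma 1 we need a preliminary rate $t^{-2/5}$, even while agents are not trusting. The safe forecast provides it, because it stays near the quickly forgetting average $y_t$. The next lemma is proved in Appendix A.

**Lemma 2.** *For all observations in $[0,1]$ and all $t\ge1$:*

*(a) $L_t(\ell)\le L_t(c)+1+\ln t$ for every constant $c$ and every starting value $\ell_0\in[0,1]$;*

*(b) $|u_t-y_t|\le4t^{-2/5}$.*

We now isolate the randomness. Let $t_1=\lceil N^{C_0}\rceil$, and call a number *large* if it is at least $t_1$. We will use finitely many inequalities of the form $cN^a(\ln t)^b\le t^\varepsilon$, with universal $a,b,c$ and $\varepsilon>0$. Since $N\ge2$, we can choose the universal constant $C_0$ so that all of them hold for every large $t$.

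At round $t$, consider three probability vectors $(w_\tau)_{\tau<t}$. They are the *uniform* weights $1/t$, the *window* weights $1/m_t$ on the window, and the *discounted* weights defined by $y_t=\sum_\tau w_\tau b_\tau$. Each gives meeting frequencies $\pi_{ij}=\sum_\tau w_\tau\mathbf 1[W_i^\tau=j]$. Call round $t$ *typical* if, for every $i$:

- $\sum_j|\pi_{ij}-p_{ij}|\le t^{-2/5}$ for the uniform and the discounted weights;
- $\sum_j|\pi_{ij}-p_{ij}|\le\frac12t^{-1/3}$ for the window weights;
- $|\bar\xi_i(\tau)-\bar\xi_i(t)|\le t^{-3/5}$ for all $\tau$ in the window.

Let $T_0$ be the least integer $T_0\ge t_1$ such that all rounds $t\ge T_0$ are typical. It depends only on the meetings. The next lemma is also proved in Appendix A.

**Lemma 3.** *For each $k\ge1$ we have $\mathbf E\,T_0^k\le t_1^k+c_k$, where $c_k$ depends only on $k$. For large $t$, the window weights and the discounted weights each give total mass at most $1/t$ to the rounds $\tau<t-t^{19/20}$.*

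For $t\ge T_0$ and each of the three weightings, typicality and $Qh=h-\mathbf 1$ give
$$\|\bar\xi(t)\|\le t^{-2/5},\qquad\|z(t)\|\le Ht^{-2/5},\qquad(1-\alpha_i)\sum_j\pi_{ij}h_j\le h_i-1+Ht^{-1/3}. \tag{7}$$

**Lemma 4.** *For all $i$ and $t\ge0$ we have $|e_i(t)|\le T_0h_i(t+1)^{-2/5}$. Moreover, for $t\ge T_0$,*
$$\Big|g_i(t)-\mu_i-\bar\xi_i(t)-\frac1{m_t}\sum_{\tau=t-m_t}^{t-1}e_{W_i^\tau}(\tau)\Big|\le6dHT_0\,t^{-3/5}. \tag{8}$$

*Proof.* The first claim is trivial for $t<T_0$. Let $t\ge T_0$ and assume it for all earlier rounds. Apply Lemma 1 with $a_\tau=x^*_{W_i^\tau}$ and $B=HT_0$. Its hypothesis holds because $|F^a_t-R_t^a|\le t^{-2/5}+\frac12t^{-1/3}\le t^{-1/3}$. This gives (8).

Put $\varepsilon=T_0(t+1)^{-2/5}$. For $t-t^{19/20}\le\tau<t$, the induction hypothesis gives $|e_j(\tau)|\le(1+2t^{-1/20})h_j\varepsilon$. By Lemma 3 and (7), both the window and the discounted weights satisfy
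$$(1-\alpha_i)\sum_\tau w_\tau|e_{W_i^\tau}(\tau)|\le(1+2t^{-1/20})(h_i-1+Ht^{-1/3})\varepsilon+\frac1t\le\Big(h_i-\frac12\Big)\varepsilon, \tag{9}$$
since $t$ is large.

If $i$ is trusting, use (7) and (8) with the window weights. Otherwise, use Lemma 2(b) and typicality with the discounted weights. In both cases
$$|f_i(t)-\mu_i|\le\sum_\tau w_\tau|e_{W_i^\tau}(\tau)|+5t^{-2/5}+6dHT_0t^{-3/5}.$$
Since $t$ and $T_0$ are large, the last two terms sum to at most $\varepsilon/2$. Now (6) and (9) give $|e_i(t)|\le h_i\varepsilon$. ∎

Next we show that $e(t)$ approaches $z(t)$ while everyone is trusting. Let $\nu_i(t)=(Px(t))_i$ be the conditional mean of the observation of agent $i$ at round $t$.

**Lemma 5.** *Let $S\ge T_0^{100}$ be an integer and define*
$$\delta(t)=2T_0^2\Big[t^{-3/5}+S^{-2/5}\exp\Big(-\frac{t^{1/4}-S^{1/4}}{2H}\Big)\Big].$$
*If $t\ge S$ and all agents are trusting in rounds $S,\dots,t$, then for every $i$,*
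$$|r_i(t)|\le h_i\delta(t)\qquad\text{and}\qquad\sum_{\tau=S}^t\big(g_i(\tau)-\nu_i(\tau)-\bar\xi_i(\tau)\big)^2\le1.$$

*Proof.* We prove the first bound by induction, starting with the rounds $S/2\le t<S$. For these, Lemma 4 and (7) give $\|r(t)\|\le(T_0+1)H(S/2)^{-2/5}\le\delta(t)$.

Let $t\ge S$. Every $\tau$ in its window satisfies $\tau\ge S/2$, $t^{1/4}-\tau^{1/4}\le1/2$ and $(t/\tau)^{3/5}\le e^{1/(4H)}$. Hence
$$\delta(\tau)\le e^{1/(4H)}\delta(t)\le\Big(1+\frac1{3H}\Big)\delta(t).$$
By typicality, $\|z(\tau)-z(t)\|\le Ht^{-3/5}$. The window average of $z_{W_i^\tau}(\tau)$ therefore differs from $(Pz(t))_i$ by at most $Ht^{-3/5}+\frac12t^{-1/3}\|z(t)\|\le2Ht^{-3/5}$.

Substitute $e=z+r$ in (8), and use $6dHT_0+2H\le T_0^2$ and the induction hypothesis. With $\pi_{ij}$ the window frequencies, we obtain
$$\big|g_i(t)-\mu_i-\bar\xi_i(t)-(Pz(t))_i\big|\le\Big(1+\frac1{3H}\Big)\delta(t)\sum_j\pi_{ij}h_j+\frac{\delta(t)}2. \tag{10}$$
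By (6), $|r_i(t)|$ is $1-\alpha_i$ times the left side. So (7) gives
$$|r_i(t)|\le\Big(h_i-1+\frac13+2Ht^{-1/3}+\frac12\Big)\delta(t)\le h_i\delta(t),$$
which completes the induction.

Since $\nu(t)=\mu+Pz(t)+Pr(t)$, inequality (10) also gives $|g_i(t)-\nu_i(t)-\bar\xi_i(t)|\le3H\delta(t)$. As $H\le S^{1/4}$,
$$\sum_{t\ge S}e^{-(t^{1/4}-S^{1/4})/H}\le1+\int_0^\infty4(S^{1/4}+v)^3e^{-v/H}\,dv=O(HS^{3/4}). \tag{11}$$
Therefore $\sum_{t\ge S}(3H\delta(t))^2=O(H^3T_0^4S^{-1/20})$, with a universal constant. Since $T_0$ is large, this is at most $T_0^5S^{-1/20}\le1$. ∎

It remains to show that the agents keep trusting. This is plausible from Lemma 5: the error of $g_i(t)$ as a prediction of $\nu_i(t)$ is essentially $\bar\xi_i(t)$, without the amplification by $M$. One budget can therefore serve all networks.

**Lemma 6.** *For each epoch $[S,S^2)$ there is an event $\mathcal A_S$ of probability at least $1-2nS^{-4\kappa}$ with the following properties. On $\mathcal A_S$, for all $i$ and $t\ge S$, with $b_\tau$ the observations of agent $i$,*
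$$\sum_{\tau=S}^{t-1}\big[(g_i(\tau)-b_\tau)^2-(u_i(\tau)-b_\tau)^2\big]\le2\sum_{\tau=S}^{t-1}\big(g_i(\tau)-\nu_i(\tau)\big)^2+4\kappa\ln S. \tag{12}$$
*If in addition $S\ge T_0^{100}$, all agents are trusting throughout the epoch.*

*Proof.* Let $X_\tau\in[0,1]$ be revealed at round $\tau$, with conditional mean $\bar X_\tau$, and let $c_\tau$ be determined by the earlier rounds. By Hoeffding's lemma, the exponentials of the partial sums of $2c_\tau(X_\tau-\bar X_\tau)-c_\tau^2/2$ form a supermartingale. By the maximal inequality, with probability at least $1-S^{-4\kappa}$ all these partial sums are at most $4\kappa\ln S$. We apply this twice for each agent, and let $\mathcal A_S$ be the intersection of the $2n$ events.

First take $X_\tau=b_\tau$ and $c_\tau=u_i(\tau)-g_i(\tau)$, starting at round $S$. Dropping indices,
$$(g-b)^2-(u-b)^2=(g-\nu)^2-(u-\nu)^2+2c(b-\nu),\qquad \frac{c^2}2\le(g-\nu)^2+(u-\nu)^2.$$
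Summing gives (12). This step works for any forecast $g$ determined by the past.

Second take $X_\tau=x^*_{W_i^\tau}$ and $c_\tau=\bar\xi_i(\tau)$, starting at round $0$. Apply Lemma 2(a) to the sequence $X_\tau$, with starting value and constant both equal to $\mu_i$. It gives
$$\sum_{\tau<S^2}\big(\bar\xi_i(\tau)^2-2\bar\xi_i(\tau)\xi_i(\tau)\big)\le1+2\ln S.$$
Adding the bound on the partial sums, we get on $\mathcal A_S$
$$\sum_{\tau<S^2}\bar\xi_i(\tau)^2\le2+(4+8\kappa)\ln S.$$

Now let $S\ge T_0^{100}$. Everyone is trusting at round $S$. Suppose that everyone is trusting in rounds $S,\dots,t-1$, where $t<S^2$. By (12) and Lemma 5, the left side of (3) is at most
$$4\sum_{\tau<S^2}\bar\xi_i(\tau)^2+4+4\kappa\ln S\le12+52\kappa\ln S\le60\kappa\ln S.$$
So everyone is trusting at round $t$. ∎

Our last lemma bounds the leading term. Its proof is in Appendix A.

**Lemma 7.** *For all $t\ge1$ we have $\mathbf E\|z(t)\|\le\sqrt{G\ln(2n)/(2t)}+G\ln(2n)/(3t)$.*

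*Proof of Theorem 1.* We always have $\|r(t)\|\le1+H\le2H$, which gives (4) for $t<4$. For $t\ge4$, choose the epoch start $S$ with $S^2\le t<S^4$. The event $\mathcal A_S\cap\mathcal A_{S^2}$ fails with probability at most $4nS^{-4\kappa}\le4nt^{-\kappa}$. Its failure contributes at most $8nHt^{-\kappa}$ to $\mathbf E\|r(t)\|$. On the event there are two cases.

- If $S\ge T_0^{100}$, everyone is trusting in rounds $S,\dots,t$ by Lemma 6. Since $S^{1/4}\le t^{1/8}$ and $t$ is large, the exponential in $\delta(t)$ is at most $t^{-3/5}$. Lemma 5 gives $\|r(t)\|\le4HT_0^2t^{-3/5}$.
- If $S<T_0^{100}$, then $t<T_0^{400}$, and $\|r(t)\|\le2H\le2HT_0^{240}t^{-3/5}$.

In both cases $\|r(t)\|\le T_0^{241}t^{-3/5}$. Lemma 3 now gives (4).

By the central limit theorem, $\sqrt t\,z(t)$ converges in distribution to $Z$. Its second moments do not depend on $t$, so $\sqrt t\,\mathbf E\|z(t)\|\to\gamma(I)$. By (4), both conclusions pass to $e(t)$. The bound on $\gamma(I)$ follows from Lemma 7. ∎

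*Remark 1.* No rule that forecasts a weighted average $\sum_{k<t}w_{t,k}b_k$, with weights fixed in advance, has $\mathbf E\|r(t)\|=o(t^{-1/2})$ on all instances.

To see this, let agents 1 and 2 have $\alpha=1/2$ and $s=0$. Agent 1 meets, with equal probabilities, two agents with $\alpha=1$ and opinions $0$ and $1$. Agent 2 meets only agent 1. Put $w'_{t,k}=\sum_{k<\tau<t}w_{t,\tau}w_{\tau,k}$. Then
$$r_1(t)=\frac12\sum_{k<t}\Big(w_{t,k}-\frac1t\Big)\xi_1(k),\qquad r_2(t)=\frac14\sum_{k<t}\Big(w'_{t,k}-\frac1t\Big)\xi_1(k)+\frac12w_{t,0}\,e_1(0).$$
By symmetry, the last deterministic term cannot decrease $\mathbf E|r_2(t)|$. The Khintchine and Cauchy–Schwarz inequalities would then force both $w_t$ and $w'_t$ to be within $o(1)$ of the uniform weights in $\ell_1$. But if this holds for $w_t$, then $w'_t$ gives mass at most $1/4+o(1)$ to the rounds $k\ge t/2$, a contradiction.

## 4 FRL Dynamics has no-regret

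We reduce the disagreement cost to the squared error of the forecast. We then compare $f$ with $u$, $u$ with $\ell$, and $\ell$ with the best constant.

*Proof of Theorem 2.* The cost of expressing $x$ against the observation $b$ equals
$$\big(x-\alpha s-(1-\alpha)b\big)^2+\alpha(1-\alpha)(b-s)^2.$$
So the best fixed opinion is $\alpha s+(1-\alpha)c$ with $c=\ell_T$, and the regret is $(1-\alpha)^2\big(L_T(f)-L_T(c)\big)$.

The sum in (3) changes only in trusting rounds, and by at most $1$. It therefore never exceeds $60\kappa\ln S+1\le62\kappa\ln S$. Since $\ln S$ doubles from one epoch to the next,
$$L_T(f)\le L_T(u)+124\kappa\ln T.$$

Let $\Phi_t=e^{-L_t(\ell)/2}+e^{-L_t(y)/2}$. The function $v\mapsto e^{-(v-b)^2/2}$ is concave on $[0,1]$, so $\Phi_{t+1}\le\Phi_te^{-(u_t-b_t)^2/2}$. Hence $e^{-L_T(\ell)/2}\le\Phi_T\le2e^{-L_T(u)/2}$, that is,
$$L_T(u)\le L_T(\ell)+2\ln2.$$
Adding the bound of Lemma 2(a) proves the theorem. The only property of $g_t$ that we used is $g_t\in[0,1]$. ∎

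## 5 Lower Bound for Opinion Dependent Dynamics

Once $s$ and $\alpha$ are fixed, every opinion dependent dynamics is a function of the meetings, so Theorem 3 applies to it. As [FKKS] point out, a minimax bound is not enough here, because its hard instance may change with $t$. We follow their choice of a random instance, and replace their counting argument by Le Cam's analysis of the posterior.

We use Anderson's inequality [And55]: for a centered Gaussian vector $Z$, a symmetric convex set $V$ and any vector $a$, we have $\mathbf P[Z-a\in V]\le\mathbf P[Z\in V]$.

*Proof of Theorem 3.* Draw $P$ uniformly from $\mathcal P$, and let $\mathcal F_t$ be generated by the seed and the meetings before round $t$. Fix $K$ and put
$$Y_t=\min\{K,\sqrt t\,\|\hat x(t)-x^*(P)\|\},\qquad\gamma_K(P)=\mathbf E\big[\min\{K,\|Z\|\}\mid P\big].$$

Given $\mathcal F_t$, the rows of $P$ are independent Dirichlet vectors with parameters $1+k_{ij}$, where $k_{ij}$ counts the meetings of $i$ with her neighbor $j$. Let $P'$ have this law and let $\hat P$ be its mean. Almost surely $k_{ij}/t\to p_{ij}$ for all $i,j$, and we fix such an outcome.

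Write each Dirichlet vector as a normalized vector of independent Gamma variables. The central limit theorem shows that the rows of $\sqrt t\,(P'-\hat P)$ converge to independent centered Gaussian vectors. Their covariances are $\operatorname{diag}(p_i)-p_ip_i^\top$, where $p_i$ is row $i$ of $P$. By (1),
$$x^*(P')-x^*(\hat P)=M(P')\,\Lambda\,(P'-\hat P)\,x^*(\hat P).$$
So the law of $\sqrt t\,(x^*(P')-x^*(\hat P))$ converges to $\mathcal N(0,\Sigma(P))$.

The functions $v\mapsto\min\{K,\|v-a\|\}$ are bounded by $K$ and $1$-Lipschitz, so their expectations converge uniformly in $a$. By Anderson's inequality, the limit is smallest at $a=0$. Since $\hat x(t)$ is $\mathcal F_t$-measurable, we conclude that almost surely
$$\liminf_t\mathbf E[Y_t\mid\mathcal F_t]\ge\gamma_K(P).$$

Let $U\subseteq\mathcal P$ be measurable, and write $\mathbf 1_U$ for the indicator of $P\in U$. The meetings determine $P$ almost surely, so $\mathbf E[\mathbf 1_U\mid\mathcal F_t]\to\mathbf 1_U$ in $L^1$. As $Y_t$ is bounded,
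$$\mathbf E[\mathbf 1_UY_t]=\mathbf E\big[\mathbf 1_U\,\mathbf E[Y_t\mid\mathcal F_t]\big]+o(1).$$
Fatou's lemma, applied in both directions, gives
$$\mathbf E\Big[\mathbf 1_U\limsup_t\mathbf E[Y_t\mid P]\Big]\ge\liminf_t\mathbf E[\mathbf 1_UY_t]\ge\mathbf E[\mathbf 1_U\gamma_K(P)].$$
Since $U$ is arbitrary, (5) holds for almost every $P$. Discard the exceptional sets of all integers $K$ and let $K\to\infty$ to obtain the last claim. ∎

## 6 A No-Regret Update Rule with Exponential Convergence Rate

The term $z(t)$ comes from estimating the meeting probabilities. A rational probability can instead be recovered exactly, by rounding. The agent does not need to recognize her neighbors for this. Those with different equilibrium opinions eventually separate, and those with the same equilibrium opinion can be treated as one.

**Algorithm 2.** Run Algorithm 1 with step 3 replaced by the following steps.

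1. Sort the observations in the window, and cut them into groups at every gap larger than $t^{-1/4}$.
2. For each group $\Gamma$, let $b_\Gamma$ be its most recent observation. Round its share of the window to the nearest fraction $q_\Gamma$ with denominator at most $t^{1/8}$, breaking ties downward.
3. Put $c_t=\sum_\Gamma q_\Gamma b_\Gamma$. Let $g_t$ be the point of $[0,1]\cap[y_t-t^{-1/3},\,y_t+t^{-1/3}]$ nearest to $c_t$.

*Proof of Theorem 4.* Theorem 2 gives the regret bound. Lemmas 2 and 3 and inequality (12) do not depend on the choice of $g$. By Lemma 3 and the Borel–Cantelli lemma, almost surely $T_0<\infty$ and $\mathcal A_S$ holds for all but finitely many epochs. Fix such an outcome. The constants below may depend on it and on the instance.

*A preliminary rate.* Let $\hat e(t)=\max\{\|e(\tau)\|:t-t^{19/20}\le\tau<t\}$. For $\beta>0$,
$$\|e(t)\|\le(1-\rho)\hat e(t)+O(t^{-\beta})\quad\text{implies}\quad\|e(t)\|=O(t^{-\beta}). \tag{13}$$
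This follows by induction, because $(1-\rho)(1-t^{-1/20})^{-\beta}\le1-\rho/2$ from some round on. By Lemma 3 and typicality,
$$|y_i(t)-\mu_i|\le\hat e(t)+2t^{-2/5}\qquad(t\ge T_0). \tag{14}$$
Both $u_i(t)$ and $g_i(t)$ are within $4t^{-1/3}$ of $y_i(t)$. So (6), (13) and (14) give $\|e(t)\|=O(t^{-1/3})$.

*The rounding becomes exact.* Divide the neighbors of $i$ into classes according to the value of $x_j^*$. The errors in the window are $o(t^{-1/4})$, and by typicality every neighbor appears in every sufficiently late window. So from some round on, the groups correspond exactly to the classes.

The probability of meeting a class is a fixed rational number, and the share of its group is within $\frac12t^{-1/3}$ of it. Distinct fractions with denominators at most $t^{1/8}$ differ by at least $t^{-1/4}$. Hence $q_\Gamma$ eventually equals this probability. From then on,
$$c_i(t)-\mu_i=\sum_\Gamma q_\Gamma\,e_{j_\Gamma}(\tau_\Gamma),\qquad\sum_\Gamma q_\Gamma=1, \tag{15}$$
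where $\tau_\Gamma$ is the round of the latest meeting of $i$ with the class, and $j_\Gamma$ is the neighbor she met.

The forecast $g_i(t)$ lies between $c_i(t)$ and $y_i(t)$. So (14), (15) and Lemma 2(b) give $|f_i(t)-\mu_i|\le\hat e(t)+6t^{-2/5}$. By (13), $\|e(t)\|\le Bt^{-2/5}$ for some $B$. In particular $|c_i(t)-y_i(t)|=o(t^{-1/3})$. Since also $c_i(t)\in[0,1]$, eventually $g_i(t)=c_i(t)$.

*The agents keep trusting.* Consider a sufficiently late epoch $[S,S^2)$ and put
$$\phi(t)=2BS^{-2/5}e^{-\rho(t^{1/4}-S^{1/4})}.$$
We have $\|e(t)\|\le\phi(t)$ for $S/2\le t<S$. For $\tau$ in the window of a round $t\ge S$, we have $\phi(\tau)\le e^{\rho/2}\phi(t)$. Since $(1-\rho)e^{\rho/2}\le1$, equations (6) and (15) show by induction that $\|e(t)\|\le\phi(t)$ for as long as all agents are trusting.

In these rounds $|g_i(t)-\nu_i(t)|\le3\phi(t)$. As in (11), $\sum_{t\ge S}\phi(t)^2=O(S^{-1/20})$. By (12), the left side of (3) at the next round is at most $1+4\kappa\ln S$. So everyone is trusting throughout the epoch. Therefore $f_i(t)=c_i(t)$ for all $i$ from some round on.

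*The rate.* Cut time into consecutive *sweeps*. A sweep ends as soon as every agent has met each of her neighbors during it. The lengths of the sweeps are independent and identically distributed, with mean at most
$$\sum_{k\ge0}\min\{1,n^2e^{-kp_{\min}}\}\le1+\frac{1+2\ln n}{p_{\min}}\le\frac{2+2\ln n}{p_{\min}}.$$
Let $E_k$ be the supremum of $\|e(t)\|$ from the start of sweep $k$ onward. After sweep $k$ ends, no round $\tau_\Gamma$ in (15) precedes its start. So $E_{k+1}\le(1-\rho)E_k$ for all sufficiently large $k$. The strong law of large numbers for the sweep lengths completes the proof. ∎

## A The Convergence Rate of FRL Dynamics

We supply the three proofs deferred from Section 3.

*Proof of Lemma 2.* If $v_{\tau+1}=v_\tau+\eta_{\tau+1}(b_\tau-v_\tau)$, expanding the squares gives
$$(v_\tau-b_\tau)^2-(c-b_\tau)^2=\Big(\frac1{\eta_{\tau+1}}-1\Big)(v_\tau-c)^2-\frac{(v_{\tau+1}-c)^2}{\eta_{\tau+1}}+\eta_{\tau+1}(b_\tau-v_\tau)^2.$$
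For $v=\ell$ we have $\eta_\tau=1/\tau$, and the sum telescopes:
$$L_t(\ell)-L_t(c)=\sum_{\tau<t}\frac{(b_\tau-\ell_\tau)^2}{\tau+1}-t(\ell_t-c)^2.$$
This proves (a). It also shows that $L_t(\ell)\ge L_t(c)$ for the constant $c=\ell_t$.

For $v=y$ we have $\eta_\tau=\tau^{-9/10}$, so $\eta_1=1$ and $1/\eta_{\tau+1}-1\le1/\eta_\tau$. Summing gives $L_t(y)-L_t(c)\le10t^{1/10}-t^{9/10}(y_t-c)^2$. With $c=\ell_t$ we obtain
$$L_t(\ell)-L_t(y)\ge t^{9/10}(y_t-\ell_t)^2-10t^{1/10}.$$
If $|y_t-\ell_t|\le4t^{-2/5}$, then (b) is immediate. Otherwise the right side is at least $6t^{1/10}$. The weight of $\ell_t$ in $u_t$ is then at most $e^{-3t^{1/10}}\le t^{-2/5}$, and (b) follows again. ∎

*Proof of Lemma 3.* With $\eta_k=k^{-9/10}$, the discounted weights are $w_\tau=\eta_{\tau+1}\prod_{k=\tau+2}^t(1-\eta_k)$. They sum to $1$. They are nondecreasing in $\tau$, because $\eta_{k-1}(1-\eta_k)\le\eta_k$, so each is at most $t^{-9/10}$.

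The rounds $\tau<l$ have total discounted weight $\prod_{k=l+1}^t(1-\eta_k)\le e^{-(t-l)\eta_t}$. For large $t$ and $l=\lceil t-t^{19/20}\rceil$, this is at most $e^{1-t^{1/20}}\le1/t$. The window contains none of these rounds. This proves the second claim.

Hoeffding's inequality says that a sum $\sum_kc_kX_k$ of independent variables $X_k\in[0,1]$ deviates from its mean by more than $\theta$ with probability at most $2\exp(-2\theta^2/\sum_kc_k^2)$.

For the uniform, discounted and window weights, $\sum_\tau w_\tau^2$ is at most $t^{-1}$, $t^{-9/10}$ and $t^{-3/4}$, respectively. We apply the inequality to each $\pi_{ij}$, with $\theta$ equal to the permitted total deviation divided by $d$. For $\bar\xi_i(\tau)-\bar\xi_i(t)$ with $\tau$ in the window, the squared coefficients sum to $1/\tau-1/t\le4t^{-5/4}$, and we take $\theta=t^{-3/5}$.

Each of these deviations has probability at most $2\exp(-t^{1/20}/(2d^2))$. So a large round $t$ fails to be typical with probability at most
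$$2n(3d+t)\exp\big(-t^{1/20}/(2d^2)\big)\le\exp(-t^{1/40}).$$
If $T_0=t+1>t_1$, then round $t$ is not typical. Hence $\mathbf E\,T_0^k\le t_1^k+\sum_{t\ge1}(t+1)^k\exp(-t^{1/40})$. ∎

*Proof of Lemma 7.* Put $q_i=x_i^*(1-x_i^*)\le1/4$. Let $Y$ equal $s_i$ with probability $\alpha_i$ and $x_j^*$ with probability $Q_{ij}$. By (1), its mean is $x_i^*$. By the law of total variance,
$$q_i=\mathbf E[Y(1-Y)]+\operatorname{Var}Y\ge(Qq)_i+(1-\alpha_i)\sigma_i^2.$$
Since $M$ is nonnegative and $M(q-Qq)=q$, we get $\sum_jM_{ij}(1-\alpha_j)\sigma_j^2\le1/4$. As $M_{ij}\le G$,
$$\Sigma_{ii}=\sum_jM_{ij}^2(1-\alpha_j)^2\sigma_j^2\le G/4.$$

Thus each of the $2n$ variables $\pm z_i(t)$ is a sum of independent centered terms, bounded in absolute value by $b=G/t$, with total variance at most $v=G/(4t)$. By Bernstein's inequality, the expected maximum of $k$ such sums is at most $\sqrt{2v\ln k}+(b/3)\ln k$ [BLM13, Corollary 2.6 and Theorem 2.10]. Taking $k=2n$ proves the lemma. ∎
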